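# Discretization-free Wasserstein gradient flows: unconditional convergence and polynomial complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Frogner and Poggio proposed to compute the Wasserstein gradient flow of a diffusion without a mesh, by restricting the dual potentials of each regularized step to a set of continuous functions. We prove, for entropic regularization on the torus, that the iterated method converges. The main result is an oracle inequality in relative entropy whose constants depend neither on the dimension nor on the function set. It gives convergence in total variation with no condition linking the timestep to the function space. On a fixed space, too little regularization is harmful, and we locate the threshold. A stochastic version of the method needs only polynomially many samples. For weakly coupled diffusions on any bounded-degree graph, it computes the whole density, and the whole filtering posterior, in time polynomial in the dimension, the horizon and the inverse accuracy.

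## 1 Introduction

Inference for a diffusion means computing its density at a later time from its density now. Grid methods do this reliably, at a cost exponential in the dimension $d$. Simulation produces samples in any dimension, but a Bayesian update calls for a density that can be multiplied by a likelihood.

Frogner and Poggio [1] approached the problem through the variational scheme of Jordan, Kinderlehrer and Otto (JKO) [2]. They take steps
$$\rho_{k+1}=\operatorname*{argmin}_{\mu}\ \frac1{2\tau}\mathcal W_\gamma^2(\mu,\rho_k)+f(\mu),\tag{1}$$
where $f$ is a free energy and $\mathcal W_\gamma^2$ is a transport cost with regularization $\gamma$. They restrict the dual of (1) to a function set $G$ and solve it by Monte Carlo. Their consistency result bounds the sampling error in the objective of one step. It leaves open whether the iterates approach the diffusion, how the biases due to $\tau$, $\gamma$ and $G$ interact, and whether the method escapes the curse of dimensionality.

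We answer these questions for entropic regularization, including the limiting case $\gamma=0$.

- The iterates follow any smooth path of log-densities in the function set that nearly solves the Fokker–Planck equation. The bound has no exponential stability factor (Theorem 1).
- The scheme converges however slowly $G$ is enlarged as $\tau\to0$ (Theorem 2). On a fixed $G$, its behavior can change at $\gamma\asymp\tau^2$ (Proposition 1).
- If pairs are sampled near the diagonal, polynomially many samples suffice for prediction and for filtering (Theorems 3 and 4).
- For weakly coupled diffusions, with arbitrarily deep wells at each site, the total running time is polynomial. No assumption on the solution and no sampling oracle are needed (Theorem 5).

The usual analysis of an inexact scheme compares each computed step with the exact step from the same input. That requires approximating potentials along the computed path, whose regularity is unknown. We instead bound the duality gap at potentials taken from a fixed comparison path. Up to consistency errors, this gap lies between the new relative entropy error and the old one.

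Section 2 gives background and earlier work. Section 3 states the oracle inequality, and Section 4 gives the stochastic algorithm. Section 5 treats consistency and complexity, and Section 6 treats filtering and high dimensions. Proofs are in the appendices.

## 2 Background and related work

### 2.1 Notation

The domain is $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$. We write $\langle g,\mu\rangle=\int g\,d\mu$ and $\operatorname{osc}g=\max g-\min g$. The norm $\|\cdot\|$ is the supremum, over space and time, of the Euclidean or operator norm. For continuous $\psi$, set
$$\Lambda(\psi)=\log\int e^\psi,\qquad \rho_\psi=e^{\psi-\Lambda(\psi)}.$$
We measure errors by $\operatorname{err}(\mu,\nu)=\operatorname{KL}(\mu|\nu)^{1/2}$. Pinsker's inequality reads $\operatorname{TV}\le\operatorname{err}/\sqrt2$.

### 2.2 Diffusions and free energy

Fix a smooth potential $w$ and a weight $\theta>0$, and let $f(\mu)=\langle w,\mu\rangle+\theta\int\mu\log\mu$. Put
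$$\alpha=\frac{\gamma}{2\tau},\qquad \sigma=\theta+\frac\alpha2 .$$
As in [3], the entropic cost on the torus is defined by the heat kernel. Thus $\mathcal W^2_\gamma(\mu,\nu)/2\tau$ is $\alpha$ times the least relative entropy of a coupling of $\mu$ and $\nu$ with respect to the law of $(X,Y)$, where
$$Y\sim\nu,\qquad X=Y+\sqrt{\alpha\tau}\,\xi,\qquad \xi\sim\mathcal N(0,I_d)\text{ independent of }Y.\tag{2}$$
For $\gamma=0$ we use the squared Wasserstein distance. With exact steps and $\alpha$ fixed, (1) approximates [3]
$$\partial_tp=\sigma\Delta p+\operatorname{div}(p\nabla w).\tag{3}$$
To target $\sigma=1$, one can take $\theta=1$ and $\alpha$ small, as in [1], or take $\theta=1-\alpha/2$.

The *residual* of a smooth path $u=(u_t)_{0\le t\le T}$ is
$$r[u]=\sigma(\Delta u+|\nabla u|^2)+\nabla w\cdot\nabla u+\Delta w-\partial_tu .$$
It vanishes exactly when $e^u$ solves (3). For a positive continuous initial density $p_0$, the *approximation error* of $u$ is
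$$\mathcal E(u)=\operatorname{osc}(u_0-\log p_0)+\int_0^T\operatorname{osc}r[u]_t\,dt .$$

### 2.3 Earlier analyses

**Exact regularized steps.** Peyré [4] introduced entropic JKO steps. Carlier, Duval, Peyré and Schmitzer [5] proved convergence when $\gamma|\log\gamma|=O(\tau^2)$. Baradat, Hraivoronska and Santambrogio [3] identified the limit (3). Under convexity assumptions, Baradat and Cherf [6] bounded the Wasserstein distance to the unregularized flow by $O(\sqrt\alpha+\sqrt\tau)$. Exact JKO steps are $L^1$ contractions [7], and Dugar and Liang [8] derive their entropy decay from the dual problem. These works do not restrict the potentials.

**Computed steps.** The JKO scheme on a grid converges when the mesh size is $o(\tau)$ [9]. Moment relaxations of transport problems appear in [10], and [11] includes a JKO step. The inexact schemes of [12] assume summability conditions on the step errors. The closest analysis of a complete algorithm that we know is by Gallouët, Giton and Kobeissi [13]. They iterate semi-discrete dual steps by stochastic gradients. With $N$ points, under a separation assumption, their Wasserstein error is $N^{-1/(d(d+7))}$ up to logarithms.

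**Approximate filters.** Projection filters [14] also evolve an exponential family. Boyen and Koller [15] bound the relative entropy error of a projected filter, assuming mixing and small projection errors at the computed iterates. Rebeschini and van Handel [16] obtain dimension-free, time-uniform bounds for local marginals of a block particle filter. Our filtering bound concerns the joint law of all coordinates.

**Techniques.** Comparison with a smooth approximate solution is the idea of Yau's relative entropy method [17]. Stochastic gradients for transport duals come from [18], and we use the standard estimate of [19]. Appendix D uses a zero-freeness induction in the style of Dobrushin and Scott–Sokal [20], followed by the truncation idea of Barvinok [21] and Patel–Regts [22]. Dereudre and Rœlly [23] used cluster expansions to study the laws of interacting diffusions.

## 3 Restricted dual formulation

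### 3.1 The restricted step

Define the transform
$$Q\varphi(y)=-\alpha\log\mathbf E\,e^{-\varphi(y+\sqrt{\alpha\tau}\xi)/\alpha}.$$
For continuous $\psi$ and $h$, put $\varphi=w+\theta\psi$. The dual objective is
$$D_\nu(\psi,h)=-\theta\Lambda(\psi)+\langle h,\nu\rangle-\alpha\log\big\langle e^{(h-Q\varphi)/\alpha},\nu\big\rangle.\tag{4}$$
When $\alpha=0$, we set $Q\varphi(y)=\min_x\{\varphi(x)+\operatorname{dist}(x,y)^2/2\tau\}$ and replace the last term by $-\max(h-Q\varphi)$. In both cases $D_\nu+\theta\Lambda$ is jointly concave.

This is the entropic dual of [1] in different variables. Their potential $g$ is a negative multiple of $\varphi$, and their output density is $\rho_\psi$. We have rescaled, maximized over additive constants, and absorbed $\alpha\log\nu$ into $h$. These changes leave the step unaltered when the potentials range over a linear space containing $1$, $w$ and $\log\nu$.

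Let $\mathcal K$ be a convex set of pairs of continuous functions. A *restricted step* from $\nu$ returns $\rho_\psi$, where $(\psi,h)$ maximizes $D_\nu$ over $\mathcal K$. Our results apply to any sequence of maximizers. Maximizers exist if $\mathcal K$ is compact. They also exist if $\mathcal K=G\times G$ for a finite-dimensional space $G$ and $\nu$ has full support, since $-D_\nu$ is then coercive modulo constants.

### 3.2 Oracle inequality

Write $H\varphi=\frac\alpha2\Delta\varphi-\frac12|\nabla\varphi|^2$. For a path $u$, set
$$\varphi_t=w+\theta u_t,\qquad S=\partial_t\varphi+H\varphi.$$

**Theorem 1 (Oracle inequality).** *Let $\alpha\ge0$ and $T=n\tau$. Let $\rho_1,\dots,\rho_n$ be restricted steps from any probability measure $\rho_0$. Let $u$ be a smooth path with $\tau\|\nabla^2\varphi\|\le1$. Suppose that for $k=1,\dots,n$ there is $h_k$ with*
$$(u_{k\tau},h_k)\in\mathcal K,\qquad \operatorname{osc}(h_k-Q\varphi_{k\tau})\le\tau\eta .$$
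*Then*
$$\operatorname{err}(\rho_n,\rho_{u_T})\le\operatorname{err}(\rho_0,\rho_{u_0})+\frac1{\sqrt8}\int_0^T\operatorname{osc}r[u]_t\,dt+\mathcal R,\tag{5}$$
*where*
$$\mathcal R=\sqrt{\frac T\theta}\left(\tau\|\nabla S\|+\min\Big\{\sqrt\eta,\ \eta\sqrt{\frac{\tau}{8\alpha}}\Big\}\right)$$
*and the minimum means $\sqrt\eta$ if $\alpha=0$. If $p$ solves (3) from a positive continuous density $p_0$, then also*
$$\operatorname{err}(\rho_n,p_T)\le\operatorname{err}(\rho_0,p_0)+\mathcal E(u)+\mathcal R.\tag{6}$$

The algorithm does not know $u$, so we may choose the best such path. Nothing is assumed about the smoothness of the iterates, lower bounds on their densities, the conditioning of a basis, or convexity of $w$.

There are two natural choices of $h_k$. The function $Q\varphi$ is the solution at time $\tau$ of $\partial_tU=HU$ with $U_0=\varphi$. The comparison principle therefore gives
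$$\operatorname{osc}(Q\varphi-\varphi)\le\tau\operatorname{osc}H\varphi,\tag{7}$$
$$\|Q\varphi-\varphi-\tau H\varphi\|\le\int_0^\tau\|H(\varphi+tH\varphi)-H\varphi\|\,dt.\tag{8}$$
Both extend to $\alpha=0$ by a limit. By (8), $\eta$ is small when the function space also approximates $H\varphi$. By (7), the choice $h_k=\varphi_{k\tau}$ suffices when $\alpha\gg\tau$, that is, when $\gamma\gg\tau^2$.

## 4 Inference via stochastic approximation

In [1], the two points of each sampled pair are independent. Two independent uniform points lie within the relevant distance $O(\sqrt{d\tau})$ with probability at most $(C\tau)^{d/2}$. We therefore sample pairs from (2).

For the stochastic algorithm we fix
$$\theta=\tfrac12,\qquad\alpha=1,\qquad\sigma=1,$$
and take $h=\varphi=w+\psi/2$. The function $\psi$ ranges over a closed convex subset $\mathcal C$ of a reproducing kernel Hilbert space $\mathcal H$ with continuous kernel $\kappa$. Write $\kappa_x=\kappa(x,\cdot)$.

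A scalar variable removes the last logarithm in (4). We have $D_\nu(\psi,\varphi)=\max_cF_\nu(\psi,c)$, where
$$F_\nu(\psi,c)=-\tfrac12\Lambda(\psi)+\langle\varphi,\nu\rangle+1+c-\mathbf E\,e^{c+\varphi(Y)-\varphi(X)} .$$

> **Algorithm 1** (one step from $\nu$)
>
> **Choose** $N=\lceil\tau^{-4}\rceil$ and any $(\psi_1,c_1)\in\mathcal C\times[-2,2]$.
>
> **For** $j=1,\dots,N$:
> 1. Draw $(X,Y)$ from (2) and, independently, $Z\sim\rho_{\psi_j}$.
> 2. Set $\omega=\exp(c_j+\varphi_j(Y)-\varphi_j(X))$, where $\varphi_j=w+\psi_j/2$.
> 3. Set $g_j=\big(\tfrac12[\kappa_Y-\kappa_Z-\omega(\kappa_Y-\kappa_X)],\ 1-\omega\big)$.
> 4. Let $(\psi_{j+1},c_{j+1})$ be the projection of $(\psi_j,c_j)+\tau^2g_j$ onto $\mathcal C\times[-2,2]$.
>
> **Return** $\rho_{\psi_j}$ for $j$ uniform in $\{1,\dots,N\}$.

Densities are stored through their unnormalized logarithms. No normalizing constant is computed.

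## 5 Properties

### 5.1 Consistency

**Theorem 2 (Unconditional convergence).** *Let $G_1\subseteq G_2\subseteq\cdots$ be linear spaces of smooth functions that contain $w$ and whose union is dense in $C^2(\mathcal X)$. Let $\tau_j\to0$ and $0\le\alpha_j\to\alpha<\infty$. Let $p_0$ have finite entropy, and let $\rho^j_k$ be restricted steps from $p_0$ with parameters $\tau_j,\alpha_j,\theta$ and $\mathcal K=G_j\times G_j$. Then, for every $T$,*
$$\max_{k\tau_j\le T}\operatorname{TV}(\rho^j_k,p_{k\tau_j})\to0,$$
*where $p$ solves (3) with $\sigma=\theta+\alpha/2$.*

The spaces may grow arbitrarily slowly, and $\alpha_j=0$ is allowed. Thus the mesh condition of [9] has no counterpart here.

On a fixed space, regularization matters. The next result shows that the scale $\gamma\asymp\tau^2$ in Theorem 1 is a real threshold.

**Proposition 1 (Too little regularization).** *Let $d=1$, $w=0$, $\theta=1$ and $\mathcal K=G\times G$ with $G=\operatorname{span}\{1,\cos\}$. Start from $\rho_0=\rho_{a\cos}$, with $a>0$ small and fixed, and let $p$ solve $\partial_tp=\Delta p$ from $\rho_0$. Let $\tau=1/n\to0$. There are absolute constants $c,C>0$ such that*
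$$\limsup\operatorname{TV}(\rho_n,p_1)\le Ca^2\quad\text{if }\tau^2\ll\gamma\ll\tau,$$
$$\liminf\operatorname{TV}(\rho_n,p_1)\ge ca\quad\text{if }\gamma\ll\tau^2 .$$

In the second case the scheme relaxes at about twice the correct speed.

### 5.2 Computational complexity

Let $B\ge1$ satisfy the following assumptions.

- **A1.** $\kappa(x,x)\le B^2$ for all $x$, and $\mathcal C$ has diameter at most $B$ in $\mathcal H$.
- **A2.** All partial derivatives of orders one to three of $w$, and of every $\psi\in\mathcal C$, are bounded by $B$.

Call a smooth path $u$ *admissible* if $u_t\in\mathcal C$ and $|\partial_t\partial_iu|\le B$ for all $t$ and $i$.

**Theorem 3 (Sample complexity).** *Assume A1–A2, $\tau\le(2Bd)^{-2}$ and $T=n\tau$. Let $\rho_n$ be the output of $n$ steps of Algorithm 1 from $\rho_0$. Let $p$ solve (3) from a positive continuous density $p_0$. For every admissible $u$,*
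$$\big(\mathbf E\operatorname{KL}(\rho_n|p_T)\big)^{1/2}\le\operatorname{err}(\rho_0,p_0)+\mathcal E(u)+C\,dB^2\sqrt{T\tau},$$
*where $C$ is an absolute constant.*

The algorithm uses $O(T\tau^{-5})$ draws. The last term is therefore at most $\varepsilon$ with a number of draws polynomial in $d$, $B$, $T$ and $1/\varepsilon$. Polynomial dependence on $B$ is needed for applications, because the log-density of $d$ interacting coordinates typically has size of order $d$.

Theorem 3 counts draws from $\rho_0$ and from the explicit densities $\rho_\psi$. Section 6.2 also accounts for the cost of producing them.

## 6 Performance

### 6.1 Application: nonlinear filtering

Let the state follow the diffusion (3), with $\sigma=1$ and a positive continuous initial density $p_0$. At times $j=1,\dots,n$ we receive conditionally independent observations. Given the current state $x$, an observation has density $e^{\ell(y,x)}$, with $\ell(y,\cdot)$ continuous.

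Let $\pi_j$ be the exact posterior, with $\pi_0=p_0$. The approximate filter $\hat\pi_j$ also starts from $p_0$. Between observations it takes $1/\tau\in\mathbb N$ steps of Algorithm 1. At each observation it adds $\ell(y_j,\cdot)$ to its log-density.

**Theorem 4 (Filtering).** *Assume A1–A2 and $\tau\le(2Bd)^{-2}$. Suppose that, for every observation sequence and every $j\le n$, some admissible path on $[0,1]$ has $\mathcal E(u)\le\varepsilon_0$ relative to the initial density $\pi_{j-1}$. Then*
$$\mathbf E\operatorname{TV}(\hat\pi_j,\pi_j)\le\sqrt2\,j\big(\varepsilon_0+C\,dB^2\sqrt\tau\big),\qquad j\le n.$$

The expectation is over the true observations and the algorithm. Filter stability is not assumed, and no likelihood ratio multiplies the error.

### 6.2 Performance in high dimensions: interacting diffusions

Take a graph on $\{1,\dots,d\}$ with degrees at most $q$. Let
$$w(x)=\sum_iw_i(x_i)+\sum_{e=\{i,j\}}J_ew_e(x_i,x_j),\qquad p_0\propto e^{\sum_iv_i(x_i)},\qquad\ell(y,x)=\sum_i\ell_i(y_i,x_i).$$

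- **A3.** The real periodic functions $w_i$, $w_e$, $v_i$ and $\ell_i(y_i,\cdot)$ extend holomorphically to imaginary parts less than $1/A$ in each variable, with modulus at most $A$. Here $A\ge1$ is arbitrary.

We count real arithmetic operations, evaluations of elementary functions and of the functions in A3, and uniform or Gaussian draws, each at unit cost.

**Theorem 5 (Polynomial-time inference).** *There are $J_*>0$ and $c<\infty$, depending only on $A$ and $q$, with the following property. Assume A3 and $|J_e|\le J_*$ for all edges. For all $d$, $n$ and $\varepsilon\in(0,1)$, the filter of Section 6.1, run with an explicit set $\mathcal C$ and with Gibbs sampling for its draws, satisfies*
$$\max_{j\le n}\mathbf E\operatorname{TV}(\hat\pi_j,\pi_j)\le\varepsilon$$
*at expected total cost at most $(2dn/\varepsilon)^c$.*

Taking $\ell=0$ gives the same guarantee for the Wasserstein gradient flow itself. The coupling threshold does not shrink with $d$ or $n$, so the total interaction energy can be of order $d$.

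### 6.3 Discussion

The results cover advection-diffusion on the torus with entropic or no regularization. They do not cover the quadratic regularizer used in the main experiments of [1]. The exponents in Theorems 3 and 5 are large, and we have not tried to make them practical. The filtering guarantee has a cost per observation that grows polynomially with the horizon.

## Appendix A. Oracle inequality

We use Hoeffding's lemma in the form $\log\langle e^g,\nu\rangle\le\langle g,\nu\rangle+(\operatorname{osc}g)^2/8$.

**Lemma 1.** *(a) For positive continuous densities $\nu,\nu'$ and any probability measure $\mu$,*
$$\operatorname{err}(\mu,\nu')\le\operatorname{err}(\mu,\nu)+\tfrac1{\sqrt8}\operatorname{osc}\log(\nu/\nu').$$
*(b) If nonnegative numbers satisfy $x_k^2\le(x_{k-1}+a_k)^2+b_k$, then $x_n\le x_0+\sum a_k+(\sum b_k)^{1/2}$.*

*Proof.* (a) Let $g=\log(\nu/\nu')$. Since $\langle e^{-g},\nu\rangle=1$, Hoeffding's lemma gives $\langle g,\nu\rangle\le(\operatorname{osc}g)^2/8$. Pinsker's inequality gives $\langle g,\mu-\nu\rangle\le\operatorname{osc}g\cdot\operatorname{err}(\mu,\nu)/\sqrt2$. Insert both in $\operatorname{KL}(\mu|\nu')=\operatorname{KL}(\mu|\nu)+\langle g,\mu\rangle$.

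(b) Use induction and the inequality $\sqrt{(s+t)^2+b}\le s+\sqrt{t^2+b}$ for $s,t,b\ge0$. ∎

Let $D_\nu^*$ be the supremum of $D_\nu$ over all pairs of continuous functions. The next lemma is the main estimate. It holds for an arbitrary input $\nu$.

**Lemma 2 (Duality gap).** *Let $u$ be smooth on $[0,\tau]$, with $\tau\|\nabla^2\varphi\|\le1$, and let $\operatorname{osc}(h-Q\varphi_\tau)\le\tau\eta$. Then*
$$\theta^{-1}\big(D_\nu^*-D_\nu(u_\tau,h)\big)\le\big(\operatorname{err}(\nu,\rho_{u_0})+a\big)^2+b,$$
*where*
$$a=\frac1{\sqrt8}\int_0^\tau\operatorname{osc}r[u]_t\,dt,\qquad b=\frac1\theta\Big(\tau^3\|\nabla S\|^2+\min\Big\{\tau\eta,\frac{\tau^2\eta^2}{8\alpha}\Big\}\Big).$$

*Proof.* We may assume $\operatorname{err}(\nu,\rho_{u_0})<\infty$. Consider
$$dX_t=-\nabla\varphi_t(X_t)\,dt+\sqrt\alpha\,dW_t,\qquad X_0\sim\nu .$$
Let $K$ be its transition kernel from time $0$ to time $\tau$. Put $\mu=K\nu$ and $\mathcal A=\frac12\mathbf E\int_0^\tau|\nabla\varphi_t(X_t)|^2dt$.

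*Step 1: the process follows $u$.* Its forward operator is $\mathcal L_tg=\frac\alpha2\Delta g+\operatorname{div}(g\nabla\varphi_t)$. Direct computation gives
$$(\mathcal L_t-\partial_t)e^u=r[u]\,e^u .$$
Hence $\exp(u_t+\int_0^t\min r[u])$ is a subsolution of the forward equation, and $\exp(u_t+\int_0^t\max r[u])$ is a supersolution. By comparison,
$$\operatorname{osc}\log(K\rho_{u_0}/\rho_{u_\tau})\le\sqrt8\,a.$$
Data processing gives $\operatorname{err}(\mu,K\rho_{u_0})\le\operatorname{err}(\nu,\rho_{u_0})$. Lemma 1(a) now yields
$$\operatorname{err}(\mu,\rho_{u_\tau})\le\operatorname{err}(\nu,\rho_{u_0})+a.\tag{9}$$

*Step 2: an upper bound on $D_\nu^*$.* For every continuous $g$,
$$\langle Qg,\nu\rangle\le\langle g,\mu\rangle+\mathcal A.$$
For $\alpha>0$ this follows from Girsanov's theorem and the Gibbs variational principle. For $\alpha=0$ it follows from Cauchy–Schwarz. Applying Jensen's inequality to the last term of (4), we get, for any $(\psi,h')$,
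$$D_\nu(\psi,h')\le-\theta\Lambda(\psi)+\langle Q(w+\theta\psi),\nu\rangle\le\theta\big(\langle\psi,\mu\rangle-\Lambda(\psi)\big)+\langle w,\mu\rangle+\mathcal A .$$
Moreover,
$$\langle\psi,\mu\rangle-\Lambda(\psi)\le\int\mu\log\mu=\operatorname{KL}(\mu|\rho_{u_\tau})+\langle u_\tau,\mu\rangle-\Lambda(u_\tau).$$
Therefore
$$D_\nu^*\le\theta\operatorname{KL}(\mu|\rho_{u_\tau})-\theta\Lambda(u_\tau)+\langle\varphi_\tau,\mu\rangle+\mathcal A.\tag{10}$$

*Step 3: a lower bound at the comparison pair.* Bound the last term of (4) either by the maximum of $h-Q\varphi_\tau$ or by Hoeffding's lemma. This gives
$$D_\nu(u_\tau,h)\ge-\theta\Lambda(u_\tau)+\langle Q\varphi_\tau,\nu\rangle-\min\Big\{\tau\eta,\frac{\tau^2\eta^2}{8\alpha}\Big\}.\tag{11}$$

*Step 4: the drift is nearly optimal.* We claim that
$$\langle\varphi_\tau,\mu\rangle+\mathcal A-\langle Q\varphi_\tau,\nu\rangle\le\tau^3\|\nabla S\|^2.\tag{12}$$
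First let $\alpha>0$. Let $U$ solve $\partial_tU+HU=0$ with $U_\tau=\varphi_\tau$, so that $U_0=Q\varphi_\tau$. Put $V=U-\varphi$. By Itô's formula for $U_t(X_t)$, the left side of (12) equals
$$\tfrac12\mathbf E\int_0^\tau|\nabla V_t(X_t)|^2dt.$$
Differentiating the equation for $V$ gives
$$\big(\partial_t+\tfrac\alpha2\Delta-\nabla U\cdot\nabla\big)\nabla V=\nabla^2\varphi\,\nabla V-\nabla S,\qquad\nabla V_\tau=0 .$$
The maximum principle, applied in each direction, yields
$$\|\nabla V_t\|\le\int_t^\tau\big(\|\nabla^2\varphi\|\,\|\nabla V_s\|+\|\nabla S\|\big)ds .$$
Since $\tau\|\nabla^2\varphi\|\le1$, Gronwall's inequality gives $\|\nabla V_t\|\le2(\tau-t)\|\nabla S\|$. This proves (12). For fixed $\varphi$, both sides of (12) are continuous as $\alpha\downarrow0$, by Laplace's principle and the small-noise limit of the SDE. So (12) also holds for $\alpha=0$.

Subtract (11) from (10), and use (9) and (12). ∎

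**Proof of Theorem 1.** Let $z=(\psi,h')$ maximize $D_\nu$ over $\mathcal K$, and let $z'=(v,h)\in\mathcal K$. Write $D_\nu=\Phi-\theta\Lambda$, with $\Phi$ concave. Optimality and concavity give, for $0<s\le1$,
$$s\big(\Phi(z')-\Phi(z)\big)\le\theta\big(\Lambda(\psi+s(v-\psi))-\Lambda(\psi)\big).$$
Dividing by $s$ and letting $s\to0$ gives $\Phi(z')-\Phi(z)\le\theta\langle v-\psi,\rho_\psi\rangle$. We also have
$$\operatorname{KL}(\rho_\psi|\rho_v)=\Lambda(v)-\Lambda(\psi)-\langle v-\psi,\rho_\psi\rangle.\tag{13}$$
It follows that
$$\theta\operatorname{KL}(\rho_\psi|\rho_v)\le D_\nu(z)-D_\nu(z')\le D_\nu^*-D_\nu(v,h).$$
Take $\nu=\rho_{k-1}$ and $(v,h)=(u_{k\tau},h_k)$. By Lemma 2 on $[(k-1)\tau,k\tau]$, the numbers $x_k=\operatorname{err}(\rho_k,\rho_{u_{k\tau}})$ satisfy the recursion of Lemma 1(b). This gives (5).

The comparison argument of Step 1, applied to equation (3), gives
$$\operatorname{osc}(u_t-\log p_t)\le\mathcal E(u),\qquad t\le T.\tag{14}$$
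Apply Lemma 1(a) at times $0$ and $T$ in (5). The approximation terms total at most $2\mathcal E(u)/\sqrt8$, which proves (6). ∎

## Appendix B. Consistency

**Proof of Theorem 2.** Fix $\varepsilon>0$. The entropy of $p_0$ is the supremum of $\langle v,p_0\rangle-\Lambda(v)$ over smooth $v$. So some smooth $v$ has $\operatorname{err}(p_0,\rho_v)\le\varepsilon$. Let $p'$ solve (3) from $\rho_v$. It is smooth and positive, and $\operatorname{TV}(p_t,p'_t)\le\varepsilon$ for all $t$.

Approximate $\log p'$ in $C^1([0,T];C^2(\mathcal X))$ by a polynomial in $t$, and then approximate its coefficients by elements of some $G_{j_0}$. This gives a smooth path $u$ in $G_{j_0}$ with $\mathcal E(u)\le\varepsilon$, relative to $p'_0$ and the limiting $\sigma$. Keep $u$ fixed and let $j\to\infty$.

Replacing $\alpha$ by $\alpha_j$ changes $r[u]$ and $H\varphi$ by $o(1)$ uniformly, and $\|\nabla S\|$ stays bounded. The set $\{H\varphi_t:t\le T\}$ is compact in $C(\mathcal X)$, so $G_j$ approximates its members uniformly well as $j\to\infty$. Since $\varphi_t\in G_j$ for $j\ge j_0$, (8) shows that Theorem 1 applies, for large $j$, with $\eta_j\to0$. Hence $\mathcal R\to0$.

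By (5), (14) and Lemma 1(a),
$$\limsup_j\max_{k\tau_j\le T}\operatorname{err}(\rho_k^j,p'_{k\tau_j})\le2\varepsilon.$$
Pinsker's inequality finishes the proof. ∎

**Proof of Proposition 1.** Suppose first that $\tau\ll\alpha\ll1$. Take $u_t=ae^{-t}\cos$ and $h_k=u_{k\tau}$. Then $r[u]=O(a^2+\alpha a)$, and $\mathcal R\to0$ by (7). Also $\operatorname{osc}(u_1-\log p_1)=O(a^2)$, by (14) with $\sigma=1$. The first claim follows from (5).

For the second claim, consider one step from a member $\nu$ of the exponential family with small moment $m=\langle\cos,\nu\rangle>0$. Assume that $\tau$ is small and $\alpha\le\tau m^4$. Write
$$\sup_{h\in G}D_\nu(s\cos,h)=\Phi(s)-\Lambda(s\cos),$$
where $\Phi$ is concave. For $|s|\le4m$, (8) gives
$$Q(s\cos)=s\cos-\tfrac12\tau s^2\sin^2+O(\tau m^3).$$
The choice $h=s\cos$ shows that $\Phi(s)\ge sm-\tau s^2/2-O(\tau m^3)$.

For the reverse bound, let $\beta$ be uniform on an interval of length $m$ near $\pi/2$, placed so that $\langle\cos,\beta\rangle=m$. Then $\langle\sin^2,\beta\rangle=1-O(m^2)$ and $\operatorname{KL}(\beta|\nu)=O(\log(1/m))$. Every $h\in G$ has the same mean under $\beta$ and $\nu$. The Gibbs variational principle therefore gives
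$$\Phi(s)\le\langle Q(s\cos),\beta\rangle+\alpha\operatorname{KL}(\beta|\nu),$$
and this also holds for $\alpha=0$. Thus
$$\Phi(s)=sm-\tfrac12\tau s^2+O(\tau m^3),\qquad|s|\le4m .$$

Take difference quotients with increment $m^{3/2}$. By concavity, every supergradient of $\Phi$ at $|s|\le3m$ equals $m-\tau s+O(\tau m^{3/2})$. The derivative of $\Lambda(s\cos)$ is $\langle\cos,\rho_{s\cos}\rangle=s/2+O(s^3)$. Hence the maximizer lies in $(m,3m)$ and equals $2m+O(\tau m+m^3)$. The new moment is a supergradient of $\Phi$ there, so
$$m_+=m\big(1-2\tau+O(\tau^2+\tau\sqrt m)\big).$$

Now fix a small $a$ and let $\alpha=o(\tau)$. For small $\tau$, induction shows that the moment stays in $[m_0/10,m_0]$ up to time $1$, so $\alpha\le\tau m^4$ throughout. Its final value is $m_0(e^{-2}+O(\sqrt a+\tau))$. The exact value is $m_0e^{-1}$, and $m_0=a/2+O(a^3)$. This proves the lower bound. ∎

## Appendix C. Stochastic steps and filtering

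**Proof of Theorem 3.** Condition on the input $\nu$ of one step. For $\psi\in\mathcal C$, the function $\varphi=w+\psi/2$ is $2B\sqrt d$-Lipschitz. Hence
$$|\varphi(Y)-\varphi(X)|\le|\xi|/\sqrt d.$$
Gaussian concentration gives $\mathbf Ee^{s|\xi|/\sqrt d}\le e^{s+s^2/2}$ for $s\ge0$. It follows that $\mathbf E\omega^2\le e^8$, and so $\mathbf E|g_j|^2\le CB^2$ in the norm of $\mathcal H\times\mathbb R$. Together with Jensen's inequality, it also shows that the maximizer $c=-\log\mathbf Ee^{\varphi(Y)-\varphi(X)}$ of $F_\nu(\psi,\cdot)$ lies in $[-2,2]$.

Fix $v\in\mathcal C$, and let $z'=(v,c')$ with $c'$ optimal for $v$. Write $z_j=(\psi_j,c_j)$. The conditional mean of $g_j$ is $\nabla F_\nu(z_j)$. Projection is nonexpansive, so
$$|z_{j+1}-z'|^2\le|z_j-z'|^2-2\tau^2\langle g_j,z'-z_j\rangle+\tau^4|g_j|^2 .$$
Summing and taking expectations gives
$$\frac1N\sum_j\mathbf E\langle\nabla F_\nu(z_j),z'-z_j\rangle\le CB^2\tau^2 .$$
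By (13) and concavity of $F_\nu+\Lambda/2$,
$$\tfrac12\operatorname{KL}(\rho_{\psi_j}|\rho_v)\le F_\nu(z_j)-F_\nu(z')+\langle\nabla F_\nu(z_j),z'-z_j\rangle .$$
Since $F_\nu\le D_\nu^*$, the output $\rho_+$ of the step satisfies
$$\tfrac12\mathbf E\operatorname{KL}(\rho_+|\rho_v)\le D_\nu^*-D_\nu(v,w+v/2)+CB^2\tau^2 .$$

At step $k$, take $v=u_{k\tau}$ and apply Lemma 2. By admissibility, A2 and (7),
$$\tau\|\nabla^2\varphi\|\le1,\qquad\eta\le CdB^2,\qquad\|\nabla S\|\le Cd^{3/2}B^2 .$$
Set $x_k=(\mathbf E\operatorname{KL}(\rho_k|\rho_{u_{k\tau}}))^{1/2}$. Minkowski's inequality and $\tau d\le1$ give
$$x_k^2\le(x_{k-1}+a_k)^2+Cd^2B^4\tau^2,$$
where $a_k$ is the residual integral in Lemma 2. Conclude with Lemma 1 and (14), as for (6). ∎

**Proof of Theorem 4.** Put $\varepsilon_1=\varepsilon_0+CdB^2\sqrt\tau$. Let $\mathcal F_j$ denote the observations and the algorithm's independent random seeds up to time $j$. Let $\mathbb P_j$ be the true joint law of $\mathcal F_j$ and the state at time $j$. Write $\pi_j^-$ and $\hat\pi_j^-$ for the exact and approximate predictive densities.

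Define a second law $\hat{\mathbb P}_j$ recursively. Given $\mathcal F_{j-1}$, draw fresh seeds and compute $\hat\pi_j^-$. Draw a state from $\hat\pi_j^-$, and then an observation from the true likelihood. Given $\mathcal F_j$, the state has law $\hat\pi_j$ under $\hat{\mathbb P}_j$ and law $\pi_j$ under $\mathbb P_j$.

Let $R_j=\operatorname{KL}(\hat{\mathbb P}_j|\mathbb P_j)$, and let $I_j$ be the relative entropy of the two marginal laws of $\mathcal F_j$. The seeds and the observation channel are the same in both models. Applying the chain rule in two orders gives
$$R_j=I_j+\hat{\mathbf E}\operatorname{KL}(\hat\pi_j|\pi_j)=I_{j-1}+\hat{\mathbf E}\operatorname{KL}(\hat\pi_j^-|\pi_j^-).$$
Theorem 3, applied conditionally on $\mathcal F_{j-1}$, now yields
$$R_j\le I_{j-1}+\hat{\mathbf E}\big(\operatorname{err}(\hat\pi_{j-1},\pi_{j-1})+\varepsilon_1\big)^2\le\big(\sqrt{R_{j-1}}+\varepsilon_1\big)^2 .$$
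Since $R_0=0$, we get $\operatorname{TV}(\hat{\mathbb P}_j,\mathbb P_j)\le j\varepsilon_1/\sqrt2$.

Finally, consider the law under which $\mathcal F_j$ has its true distribution and the state is drawn from $\hat\pi_j$. Its total variation distance from $\mathbb P_j$ is $\mathbf E\operatorname{TV}(\hat\pi_j,\pi_j)$. Its distance from $\hat{\mathbb P}_j$ is at most $\operatorname{TV}(\hat{\mathbb P}_j,\mathbb P_j)$. The triangle inequality gives the result. ∎

## Appendix D. Interacting diffusions

In this appendix, constants depend only on $A$ and $q$. In a graph with degrees at most $q$, at most $q^{2m}$ connected subgraphs with $m$ edges contain a given vertex. Indeed, each is traced by a walk of length $2m$ from that vertex.

### D.1 A zero-freeness lemma

A *dependency graph* for a family of random variables is a graph on their indices such that two disjoint subfamilies with no edge between them are independent.

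**Lemma 3.** *Let $(f_b)$ be a finite family of complex random variables, with a dependency graph whose closed neighborhoods have size at most $D$. Put $\delta=(3D^22^D)^{-1}$, and suppose that $\mathbf E\prod_{b\in I}|f_b|\le\delta^{|I|}$ for every index set $I$. Then $Z(I)=\mathbf E\prod_{b\in I}(1+f_b)$ never vanishes, and*
$$|Z(I)/Z(I\setminus b)-1|\le\tfrac12\qquad\text{for }b\in I.$$

*Proof.* We use induction on $|I|$. Expand the product, and group the terms containing $f_b$ by the connected component $\Gamma$ of $b$. Writing $\bar\Gamma$ for the closed neighborhood of $\Gamma$, we get
$$Z(I)-Z(I\setminus b)=\sum_{\substack{b\in\Gamma\subseteq I\\ \Gamma\text{ connected}}}\mathbf E\Big[\prod_{b'\in\Gamma}f_{b'}\Big]Z(I\setminus\bar\Gamma).$$
By induction, $|Z(I\setminus\bar\Gamma)|\le2^{D|\Gamma|}|Z(I\setminus b)|$. There are at most $D^{2k}$ sets $\Gamma$ of size $k$. So the ratio differs from $1$ by at most $\sum_{k\ge1}3^{-k}=1/2$. ∎

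### D.2 Analyticity of the filter, uniformly in time

Fix an observation sequence. Let $z_t(x;J)$ be the unnormalized filter density. It starts from $\exp\sum_iv_i$, solves (3) between observations, and is multiplied by the likelihood at each observation. At an observation time, either one-sided value is allowed.

**Lemma 4.** *There are $a,J_0>0$ and $M\ge1$ such that, for every $t$, the function $\psi_t=\log z_t$ extends holomorphically to a neighborhood of*
$$\Omega=\{(x,J):\ |\operatorname{Im}x_i|\le a,\ |J_e|\le J_0\ \text{ for all }i,e\}.$$
*On $\Omega$, $|\partial_i\psi_t|\le M$ and $|\partial_i^2\psi_t|\le M$ for every $i$.*

*Proof. Step 1: path representation.* Put $V=\Delta w/2-\sum_i(\partial_iw)^2/4$. Between observations, $e^{w/2}z$ solves $\partial_tg=\Delta g+Vg$. With $X_s=x+\sqrt2W_s$, the Feynman–Kac formula gives $z_t(x;J)=\mathbf Ee^{\Psi(X)}$, where
$$\Psi(X)=-\tfrac12w(X_0)+\int_0^tV(X_s)\,ds+\sum_j\ell(y_j,X_{t-j})+\Big(\sum_iv_i+\tfrac12w\Big)(X_t).$$
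The sum over $j$ runs over the observations already used. This formula is holomorphic in $J$ and, on the strip of A3, in $x$.

Assign each edge to one of its endpoints, and write $\Psi=\sum_i\Psi_i+\sum_i\Phi_i$. Here $\Psi_i$ is the contribution of site $i$ at $J=0$, and depends only on $X^i$. The remainder $\Phi_i$ depends only on the paths at $i$ and its neighbors. Restrict to half the strip of A3 and to $|J_e|\le J_0\le1$. By Cauchy's estimates, the terms of $\Psi_i$ in any unit time interval are bounded by $C$ and are $C$-Lipschitz in the path. Those of $\Phi_i$ are bounded by $CJ_0$.

Fix a real $x$. Let $\mathbb M_i$ be the law of $X^i$ reweighted by $e^{\Psi_i}$ and normalized, and let $\mathbb M=\bigotimes_i\mathbb M_i$. Put $\chi(s)=(1-s)_+$. For $|\zeta_i|\le a\le1/(2A)$,
$$\frac{z_t(x+\zeta;J)}{z_t(x;0)}=\mathbf E_{\mathbb M}\prod_iR_i\,e^{\Phi_i(X+\zeta\chi)},\tag{15}$$
where
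$$R_i=\exp\Big(\Psi_i(X^i+\zeta_i\chi)-\Psi_i(X^i)+\frac{\zeta_iW^i_1}{\sqrt2}-\frac{\zeta_i^2}4\Big).$$
For real $\zeta$ this is the Cameron–Martin formula. It extends to complex $\zeta$ because both sides are holomorphic. The variable $R_i$ depends only on $X^i$ over $[0,1]$.

*Step 2: each site mixes.* Under $\mathbb M_i$, the path on the circle is Markov. Let $\beta_s(x')$ be the Wiener expectation, given $X^i_s=x'$, of the exponential of the terms of $\Psi_i$ after time $s$. The time-one heat kernel on the circle is bounded above and below. Hence
$$C^{-1}\int\beta_{s+1}\le\beta_s\le C\int\beta_{s+1}\qquad\text{for all }s.$$
So $\beta_{s+1}(x'')/\beta_s(x')$ is bounded above and below. It follows that, given the past, the law of the path on $[s,s+1]$ under $\mathbb M_i$ has density between $C^{-1}$ and $C$ with respect to Wiener measure.

This has two consequences. First, $\mathbf E_{\mathbb M}|R_i-1|\le Ca$, since the exponent in $R_i$ has modulus at most $Ca(1+|W_1^i|)$.

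Second, the unit-time transition densities are bounded above and below, so Doeblin's contraction applies. Cover $[0,t]$ by blocks $[km,(k+1)m)$ of integer length $m$, and restrict paths to the closure of their union. Let $1+g_{i,k}$ be the transition density across block $k$, divided by the marginal density of its final point. Then
$$|g_{i,k}|\le Ce^{-m/C}.$$
Also $g_{i,0}=0$, because the starting point is deterministic.

*Step 3: small local factors.* Define $\mathbb M'_i$ by drawing the block endpoints independently from their $\mathbb M_i$-marginals, and then filling in the blocks independently with their $\mathbb M_i$-conditional laws. Then
$$d\mathbb M_i/d\mathbb M_i'=\prod_k(1+g_{i,k}),$$
and block $0$ has the same law under both measures.

Let $\Phi_{i,k}$ collect the terms of $\Phi_i(X+\zeta\chi)$ in block $k$, so that $|\Phi_{i,k}|\le CmJ_0$. Set
$$1+f_{i,0}=R_ie^{\Phi_{i,0}},\qquad1+f_{i,k}=(1+g_{i,k})e^{\Phi_{i,k}}\quad(k\ge1).$$
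The right side of (15) is $Z=\mathbf E\prod_{i,k}(1+f_{i,k})$, with the expectation under $\bigotimes_i\mathbb M_i'$. Join $(i,k)$ to $(i',k')$ when $i$ and $i'$ are at graph distance at most $2$ and $|k-k'|\le1$. This is a dependency graph, with $D=3(1+q^2)$.

Let $\delta$ be as in Lemma 3. Choose $m$ large, and then $J_0$ and $a$ small, so that $|g_{i,k}|$, $|e^{\Phi_{i,k}}-1|$ and $\mathbf E|R_i-1|$ are all at most $\delta/4$. Then $|f_{i,k}|\le\delta$ for $k\ge1$. For $k=0$ we have $|f_{i,0}|\le\delta/4+2|R_i-1|$, and these upper bounds are independent, with means at most $\delta$. Thus Lemma 3 applies, and $Z\ne0$.

*Step 4: derivatives.* The variable $\zeta_i$ enters at most $q+1$ factors. Let $Z'$ be the expectation with these factors removed. It does not depend on $\zeta_i$, and Lemma 3 gives
$$2^{-q-1}\le|Z/Z'|\le2^{q+1}.$$
Cauchy's estimate bounds $\partial_{\zeta_i}Z/Z$ and $\partial_{\zeta_i}^2Z/Z$ by $C$ when $|\zeta_i|\le a/2$. Now halve $a$ and $J_0$. The function $z_t$ has no zeros near $\Omega$, and $\Omega$ retracts onto the real torus at $J=0$, where $z_t>0$. So its logarithm is well defined and satisfies the stated bounds. ∎

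### D.3 A function set of polynomial dimension

For $k\in\mathbb Z^d\setminus\{0\}$, let $s(k)$ be the least number of edges in a connected subgraph containing $\operatorname{supp}k$. A single vertex counts as such a subgraph, and $s(k)=\infty$ if there is none.

Expand $\psi_t$ in the functions $J^{\mathbf n}e^{ik\cdot x}$, where $\mathbf n$ is a multi-index on the edges. For $k\ne0$, Lemma 4 and Cauchy's estimates bound the coefficient by $MJ_0^{-|\mathbf n|}e^{-a|k|_1}$.

When $J$ vanishes outside an edge set, $z_t$ factors over the resulting connected components, and $\psi_t$ is a sum over them. So the coefficient vanishes unless $\operatorname{supp}\mathbf n$ is a connected subgraph containing $\operatorname{supp}k$. For $\mathbf n=0$, this means that $\operatorname{supp}k$ is a single vertex.

Let $|J_e|\le J_*$, with $J_*$ small enough that $\lambda=q^2J_*/(J_0-J_*)\in(0,1/2]$. Sum first over multi-indices with a given support, and then over supports. The Fourier coefficients of $\psi_t$ satisfy
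$$|\hat\psi_t(k)|\le b_k:=2Me^{-a|k|_1}\lambda^{s(k)},\qquad|\partial_t\hat\psi_t(k)|\le Cd\,b_k.\tag{16}$$
For the second bound, use the equation
$$\partial_t\psi=\Delta\psi+\sum_i(\partial_i\psi)^2+\nabla w\cdot\nabla\psi+\Delta w,$$
valid between observations. Its right side is holomorphic, bounded by $Cd$ on $\Omega$, and additive over components. The same argument therefore applies to it.

We discard frequencies with $s(k)=\infty$, whose coefficients vanish. Put $C_a=\sum_{j\in\mathbb Z}e^{-a|j|/2}$. Counting connected subgraphs once more gives, for every $i$ and $m\ge0$,
$$\sum_{k:\,k_i\ne0,\ s(k)=m}b_k\,e^{a(|k|_1+m)/2}\le2MC_a\big(q^2C_ae^{a/2}\lambda\big)^m .$$
Fix $J_*$ small enough that, for every $i$,
$$\sum_{k:\,k_i\ne0}b_k\,e^{a(|k|_1+s(k))/2}\le C,\qquad\sum_{k:\,k_i\ne0}s(k)\,b_k\le\frac12.\tag{17}$$

For an integer $L\ge1$, let
$$I_L=\{k\ne0:\ |k|_1\le L,\ s(k)\le L\}.$$
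There are at most $dC^L$ connected subgraphs with at most $L$ edges. Each supports at most $C^L$ frequencies with $|k|_1\le L$. Hence $|I_L|\le dC^L$. Enumerating these subgraphs computes $I_L$ and the numbers $s(k)$ in time polynomial in $dC^L$.

Let $\mathcal H$ be the real trigonometric polynomials with frequencies in $I_L$, with the normalized $L^2$ inner product. Then $\kappa(x,x)=|I_L|$. Define
$$\mathcal C=\{\psi\in\mathcal H:\ |\hat\psi(k)|\le b_k\text{ for all }k\in I_L\}.$$
Projection onto $\mathcal C$ clips the modulus of each coefficient.

On each interval between observations, let $u_t$ be the Fourier projection of $\psi_t$ onto $I_L$. By (16) and (17), A1–A2 hold and $u$ is admissible, with $B=dC^L$ for a suitable $C$. The tail $v_t=\psi_t-\hat\psi_t(0)-u_t$ satisfies
$$\|v\|+\sum_i\|\partial_iv\|+\|\Delta v\|+\|\partial_tv\|\le Cd^2e^{-aL/4}.$$
The first spatial partial derivatives of $u$, $v$ and $w$ are bounded by $C$, and $r[u+v]$ is constant in space. Therefore, for every observation sequence and every interval,
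$$\mathcal E(u)\le Cd^2e^{-aL/4}.\tag{18}$$

### D.4 Sampling and total cost

Every density sampled by the filter has the form $\rho_{\psi+g}$. Here $\psi\in\mathcal C$, and $g$ is a sum of single-site functions, each bounded by $A$. We verify Dobrushin's condition for these densities.

For $i\ne j$, put $c_{ij}=\sum_{k:\,k_ik_j\ne0}b_k$. Changing $x_j$ changes the conditional log-density of $x_i$ by a function of oscillation at most $4c_{ij}$. By Lemma 1(a) and Pinsker's inequality, the conditional law changes by at most $c_{ij}$ in total variation. Since $|\operatorname{supp}k|-1\le s(k)$, (17) gives $\sum_{i\ne j}c_{ij}\le1/2$.

Couple two random-scan Gibbs samplers by choosing the same site and coupling the updates maximally. The expected number of disagreeing sites contracts by the factor $1-1/(2d)$ at each update. So $\lceil2d\log(d/\delta')\rceil$ updates give a draw within total variation $\delta'$ of its target. Each conditional log-density has oscillation at most $C$, by (17). An update can therefore be made by rejection from the uniform law, with a bounded expected number of trials.

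**Proof of Theorem 5.** By (18), we can choose $L=O(\log(2dn/\varepsilon))$ so that the hypothesis of Theorem 4 holds with $\sqrt2\,n\varepsilon_0\le\varepsilon/4$. Then $B$ and $|I_L|$ are polynomial in $2dn/\varepsilon$. Choose an integer $1/\tau$, also of polynomial size, such that
$$\tau\le(2Bd)^{-2},\qquad\sqrt2\,nCdB^2\sqrt\tau\le\varepsilon/4.$$
With exact draws, Theorem 4 bounds the expected error by $\varepsilon/2$.

The filter makes $N_{\rm tot}=O(n\tau^{-5})$ draws. Produce each by the Gibbs sampler, with $\delta'=\varepsilon/(2N_{\rm tot})$. Coupling the draws one after another, the implemented filter agrees with the filter using exact draws except with probability $\varepsilon/2$. Its expected error is therefore at most $\varepsilon$.

Every draw, gradient and projection has expected cost polynomial in $d$, $|I_L|$ and $\log(1/\delta')$. The expected total cost is thus at most $(2dn/\varepsilon)^c$. ∎
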